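# Limits of Metropolis-within-Gibbs Imputation over All Variational Autoencoders with Factorised Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Metropolis-within-Gibbs (MWG) imputes missing data with a variational autoencoder (VAE), but it mixes slowly when the decoder is nearly deterministic. We ask how far this can be avoided by choosing a different VAE. We consider $n$-dimensional data whose negative log-density has Hessian close to the identity, and allow every VAE that has a factorised decoder and fits the data to a fixed total variation error. Up to logarithmic factors, the best integrated autocorrelation time for worst-case data is $n^{1/2}$ if one VAE must serve all missingness masks. It is $n^{1/3}$ if the mask is known in advance and hides a constant fraction of the coordinates. We also study the adaptive collapsed sampler AC-MWG, on weakly correlated Gaussian pairs with each coordinate missing with probability one half. For every accurate VAE of this kind and every proposal that does not see the mask, AC-MWG started from independent exact samples is likely to reject exponentially many consecutive proposals.

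## 1 Introduction

Imputing missing values with a VAE requires samples from a conditional distribution that is rarely available in closed form. The standard asymptotically exact method is Metropolis-within-Gibbs (MWG, Mattei & Frellsen, 2018), which alternates between the latent and the missing variables.

Simkus & Gutmann (2023) observed that a VAE with a simple decoder often fits the data by making that decoder almost deterministic, which slows MWG down. They illustrated this pitfall on particular models and proposed two samplers to mitigate it. One of them, adaptive collapsed-Metropolis-within-Gibbs (AC-MWG), integrates the missing values out of the target of the acceptance step. They cautioned that high dimensions may need better proposals, and suggested annealed encoders.

A failure on one model leaves open that another latent space, decoder or encoder would remove the problem. We prove limits that hold for all of these choices at once, provided the decoder factorises and the model fits the data. The data are log-concave and can have condition number arbitrarily close to one. Our contributions, with logarithmic factors suppressed, are as follows.

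- For some such data, every accurate VAE needs $n^{1/2}$ MWG iterations per effective sample to impute *a single randomly chosen coordinate* (Theorem 1). A simple VAE attains this order for all masks (Theorem 4).
- If a constant fraction of the coordinates is missing and the VAE is designed for that mask, the optimal order is $n^{1/3}$ (Theorems 2 and 5). Gaussian decoders attain it, but only if their variance depends on the latent variable.
- On Gaussian pairs with a uniformly random mask, no accurate VAE and no mask-blind proposal prevents an exactly initialised AC-MWG from stalling for an exponential time (Theorem 3). MWG with a linear VAE has constant cost on the same data.

All proofs are in the appendices.

## 2 Background: Conditional sampling and its cost

### 2.1 Problem and assumptions

Fix $\beta\in(0,1/2]$ and $\delta\in(0,1)$. Let $\mathcal P_n$ be the class of distributions $P$ on $\mathbb R^n$ with a smooth density $e^{-V}$ such that
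$$(1-\beta)I\preceq\nabla^2V\preceq(1+\beta)I .$$

Throughout, a *VAE* is a model $p(z)\prod_{j=1}^np(x_j\mid z)$. The latent space is any standard Borel space. The prior, the decoder factors and the encoder $q(z\mid x)$ are arbitrary densities with respect to $\sigma$-finite reference measures. The encoder is *exact* if $q(z\mid x)=p(z\mid x)$. The VAE is *$\delta$-accurate* if $|p(X\in E)-P(E)|\le\delta$ for every measurable $E$.

A *mask* $M\subseteq\{1,\dots,n\}$ lists the missing coordinates, and $x_{\rm obs}$ denotes the others. The target is $\pi=p(z,x_M\mid x_{\rm obs})$.

We put $\ell=\lceil\log n\rceil$. We write $a\lesssim b$ if $a\le\ell^Cb$ for an absolute constant $C$ and all $n\ge n_0(\beta,\delta)$. All $o(1)$ terms are uniform over VAEs, encoders and masks.

### 2.2 Metropolis-within-Gibbs (Mattei & Frellsen, 2018)

Iteration $t$ updates $z$ by a Metropolis–Hastings step with target $p(z\mid x_{\rm obs},x_M^{t-1})$ and the encoder as proposal. It then draws $x_M^t$ from the decoder. We measure cost by the integrated autocorrelation time of the stationary chain,
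$$\tau(M,x_{\rm obs})=\sup_f\lim_{T\to\infty}\frac{\operatorname{Var}\sum_{t=1}^Tf(X_M^t)}{T\operatorname{Var}_\pi f},$$
where $f$ ranges over bounded functions of positive variance. This is the number of iterations per effectively independent imputation.

For a given model, MWG can be compared with the exact Gibbs sampler (Andrieu et al., 2018; Qin et al., 2023), whose rate is set by the maximal correlation between $Z$ and $X_M$ (Liu et al., 1994). These results do not say how small that correlation can be made by changing the model.

Choosing a VAE amounts to writing $P$ approximately as a mixture of product measures. Austin (2020) and Eldan (2020) study the information cost of related decompositions. Decompositions that conserve variance imply fast single-site dynamics (Chen & Eldan, 2022), so slow single-site dynamics obstruct them. That obstruction is absent in $\mathcal P_n$ (Ascolani et al., 2024). We know of no earlier lower bound on $\tau$ that grows with $n$ on this class and holds for all VAEs.

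### 2.3 Adaptive collapsed-Metropolis-within-Gibbs (Simkus & Gutmann, 2023)

AC-MWG keeps a history of imputations. It selects one uniformly, combines it with $x_{\rm obs}$ into a complete vector $\tilde x$, and proposes $z'\sim q(\cdot\mid\tilde x)$. The proposal is accepted with probability
$$\min\Big\{1,\frac{p(z'\mid x_{\rm obs})\,q(z\mid\tilde x)}{p(z\mid x_{\rm obs})\,q(z'\mid\tilde x)}\Big\}.\tag{1}$$
The history changes only after an acceptance.

We call $q$ *mask-blind* if it depends on $\tilde x$ but not on $M$. Encoders, annealed encoders, and fixed mixtures of these with the prior are all mask-blind.

## 3 Pitfalls that no factorised VAE avoids

**Barrier I. Fitting fine detail forces the decoder noise to be small.** We perturb the standard Gaussian by faint ripples in dense directions. Independent noise in the coordinates erases the ripples unless its average variance is at most about $n^{-1/2}$. The ripples remain visible when one coordinate is hidden, so the observed values rule out all noisy latent states.

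**Theorem 1.** *For large $n$ there is $P\in\mathcal P_n$ with the following property. Let $X\sim P$ and let $J$ be an independent uniform coordinate. For every $\delta$-accurate VAE and every encoder, with probability at least $1-\delta-o(1)$,*
$$\tau(\{J\},X_{\rm obs})\gtrsim n^{1/2}.$$

The use of cosine ripples comes from the lower bound of Chewi et al. (2021) for the Metropolis-adjusted Langevin algorithm. Their example is a product measure, which a factorised decoder represents without any latent variable. We need ripples that defeat all product measures simultaneously (Lemma B.3).

**Barrier II. Knowing the mask helps only to a limited extent.** When many coordinates are hidden, the observed values need not reveal the ripples. The model can then spend its error $\delta$ on noisy latent states that serve as shortcuts. To reach them, however, the chain must first remove the ripples, and it can only do so diffusively.

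**Theorem 2.** *For large $n$ there are $P,P'\in\mathcal P_n$ such that each of the following holds with probability at least $1-\delta-o(1)$, for every nonempty mask $M$ and every encoder.*

*(a) For $X\sim P$ and any VAE that is $\delta$-accurate for $P$,*
$$\tau(M,X_{\rm obs})\gtrsim|M|\,n^{-2/3}.$$

*(b) For $X\sim P'$ and any VAE that is $\delta$-accurate for $P'$ and has a Gaussian decoder whose variances do not depend on $z$,*
$$\tau(M,X_{\rm obs})\gtrsim|M|\,n^{-1/2}.$$

The proofs of Theorems 1 and 2 use only that the update of $z$ is reversible for $p(z\mid x)$. They therefore also cover encoders that see the mask.

**Barrier III. A collapsed proposal has to know the mask.** A draw from $p(z\mid x_{\rm obs})$ agrees with $\tilde x$ better on the observed coordinates than on the imputed ones. A mask-blind proposal has this property only with exponentially small probability.

**Theorem 3.** *Let $n$ be even, and let $P$ consist of $n/2$ independent pairs of standard Gaussians with correlation $\rho\in(0,1)$. Put $c=\frac2\pi\arcsin\rho$. Draw $X\sim P$ and hide each coordinate independently with probability $1/2$. Take any $\delta$-accurate VAE and any mask-blind proposal.*

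*Start AC-MWG from $z^0\sim p(z\mid X_{\rm obs})$ and a finite nonempty history that is conditionally independent of $z^0$ and whose members each have law $p(x_M\mid X_{\rm obs})$. Then*
$$\Pr(\text{some proposal among the first }T\text{ is accepted})\le2\delta+5T\exp(-c^2n/4096).$$

For $\rho=\beta/2$ this distribution lies in $\mathcal P_n$. The initial history may be arbitrarily large.

## 4 Remedies: VAEs that attain the bounds

Below, $\xi$ and $\xi'$ are independent standard Gaussian vectors. The priors can be made standard Gaussian by absorbing a measurable map into the decoder.

### 4.1 One noise level for all masks

Let $Z\sim P$ and $X=Z+\sqrt s\,\xi$ with $s=\delta/\sqrt n$. Gibbs sampling of this pair is the proximal sampler (Lee et al., 2021), and its mixing estimate is known (Chen et al., 2022). Theorem 1 shows that, in the worst case and up to logarithms, no VAE does better.

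**Theorem 4.** *For every $P\in\mathcal P_n$ this VAE is $\delta$-accurate. With the exact encoder, $\tau(M,x_{\rm obs})\le5\sqrt n/\delta$ for every nonempty $M$ and every $x_{\rm obs}$.*

The data of Theorem 3 are much easier for MWG. They are fitted exactly by the linear VAE $X_j=\sqrt\rho\,Z_{\lceil j/2\rceil}+\sqrt{1-\rho}\,\xi_j$ with $Z\sim N(0,I)$. Its exact encoder gives $\tau\le(1+3\rho)/(1-\rho)$ for every mask (Appendix D).

### 4.2 A ladder of noise levels for a known mask

Let $m=|M|\ge1$, $s_0=\delta/(2\sqrt m)$ and $s_1=m^{-1/3}$. The latent variable is $Z=(W,S)$, where $W\sim P$ and, independently,
$$S\sim(1-\tfrac\delta2)\,\mathrm{Dirac}(s_0)+\tfrac\delta4\,\mathrm{Uniform}[s_0,s_1]+\tfrac\delta4\,\mathrm{Dirac}(s_1).$$
The decoder is the diagonal Gaussian
$$X_{\rm obs}=W_{\rm obs}+\sqrt\eta\,\xi',\qquad X_M=W_M-\tfrac S2\nabla_MV(W)+\sqrt S\,\xi .\tag{2}$$

The lowest level fits the data, and the highest level lets the chain move quickly. This borrows the idea of simulated tempering (Marinari & Parisi, 1992), but the ladder is part of the model and MWG is run unchanged. The Langevin drift in (2) cancels the leading change in distribution between levels.

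**Theorem 5.** *For every $P\in\mathcal P_n$, every nonempty $M$ and all sufficiently small $\eta>0$, this VAE is $\delta$-accurate. With the exact encoder, $\tau(M,x_{\rm obs})\le97\,m^{1/3}/\delta^2$ for every $x_{\rm obs}$.*

## 5 Discussion

Simkus & Gutmann (2023) linked slow mixing to the latent structure that a VAE learns from complex data. Our results show that a factorised decoder can force slow mixing even when the data are unimodal and almost isotropic. The optimal exponent for MWG is $1/2$ for a VAE that serves all masks, and $1/3$ for a known mask of linear size.

Theorem 3 shows that annealing the encoder cannot by itself make AC-MWG scale. It does not apply to encoders that receive the mask, such as those of Collier et al. (2020). Nor does it conflict with the gains reported for AC-MWG in moderate dimensions.

The lower bounds are asymptotic and concern specific data distributions. They do not cover non-factorised decoders, pseudo-Gibbs with an inexact encoder, or the importance resampler LAIR of Simkus & Gutmann. The upper bounds assume an exact encoder and do not address training. For MWG with one VAE and a uniformly random mask, our results place the exponent between $1/3$ and $1/2$ and leave its value open.

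## References

- C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 2018.
- F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. Preprint, 2024.
- T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.
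- M. Collier, A. Nazabal, C. K. I. Williams. VAEs in the presence of missing data. arXiv:2006.05301, 2020.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.
- Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- J. S. Liu, W. H. Wong, A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 1994.
- E. Marinari, G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhysics Letters*, 1992.
- P.-A. Mattei, J. Frellsen. Leveraging the exact likelihood of deep latent variable models. *NeurIPS*, 2018.
- Q. Qin, N. Ju, G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782, 2023.
- V. Simkus, M. U. Gutmann. Conditional sampling of variational autoencoders via iterated approximate ancestral sampling. *TMLR*, 2023.
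- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Preliminaries

We use four standard facts. The first two are in Boucheron et al. (2013), and the last two in Bakry et al. (2014).

- **Hoeffding.** A sum of at most $d$ independent terms, each confined to an interval of length 2, exceeds its mean by $u$ with probability at most $e^{-u^2/(2d)}$.
- **Efron–Stein.** Let $Y$ have independent coordinates, and let $Y^j$ be $Y$ with coordinate $j$ resampled. Then $\operatorname{Var}\psi(Y)\le\sum_j\mathbb E(\psi(Y)-\psi(Y^j))_+^2$.
- **Strong log-concavity.** If $\mu\propto e^{-V}$ with $\nabla^2V\succeq I/2$, then $\operatorname{Var}_\mu\varphi\le2\int|\nabla\varphi|^2d\mu$. Each coordinate deviates from its mean by more than $u$ with probability at most $2e^{-u^2/4}$.
- **Integrated Bochner identity.** For $L=\Delta-\nabla V\cdot\nabla$ and smooth compactly supported $\varphi$,
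$$\int(L\varphi)^2e^{-V}=\int\big(\|\nabla^2\varphi\|_F^2+\langle\nabla\varphi,\nabla^2V\,\nabla\varphi\rangle\big)e^{-V}.$$

For given $(M,x_{\rm obs})$ define
$$D(f)=\mathbb E_\pi\operatorname{Var}_\pi(f(X_M)\mid Z),\qquad r=\sup_f\frac{\operatorname{Var}_\pi f}{D(f)} .$$
The next lemma is a form of the comparisons cited in Section 2.2.

**Lemma A.1.** *Every encoder has $\tau\ge r/2$. The exact encoder has $\tau\le2r-1$.*

*Proof.* Let $f$ have mean 0 and variance 1. Put $g=\mathbb E_\pi[f\mid Z]$ and $D=D(f)$, so that $\|g\|^2=1-D$. The chain $(Z^t)$ is reversible; call its kernel $K$. Both $(Z^0,X_M^0)$ and $(Z^1,X_M^0)$ have law $\pi$. Hence the covariance of $f$ at lag $t\ge1$ is $\langle g,K^{t-1}g\rangle$, and
$$\langle g,(I-K)g\rangle=\tfrac12\mathbb E\big(g(Z^0)-g(Z^1)\big)^2\le\sum_{i=0}^1\mathbb E\big(g(Z^i)-f(X_M^0)\big)^2=2D .$$
Let $\nu$ be the spectral measure of $g$. By Cauchy–Schwarz, the limit in the definition of $\tau$ is
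$$1+2\int\frac{\nu(d\lambda)}{1-\lambda}\ge1+\frac{(1-D)^2}D\ge\frac1{2D}.$$

With the exact encoder, $(X_M^t)$ is itself reversible and has Dirichlet form $D(\cdot)$. Its spectrum on centred functions lies in $[0,1-1/r]$, where $(1+\lambda)/(1-\lambda)\le2r-1$. ∎

## B MWG proofs

We construct the data, show that decoder noise erases their ripples, and then exhibit slowly mixing functions. Throughout, $n$ is large.

### B.1 The rippled Gaussian

Let $N=\lfloor c_0n\rfloor$ for a small absolute constant $c_0\le1/3$. Call $a\in\mathbb Z^N$ *short* if $0<\|a\|_1\le2\ell$.

**Lemma B.1.** *There is $A\in\{\pm1\}^{N\times n}$ such that:*

*(i) $\frac n4I\preceq AA^\top\preceq4nI$;*

*(ii) for any $16\ell$ short vectors with disjoint supports, all but at most $33\ell^2$ columns $j$ satisfy $(a^\top A)_j\ne0$ for at least $4\ell$ of these vectors $a$.*

*Proof.* Choose independent uniform signs. With probability at least $1-2e^{-N}$, the singular values of $A$ are within an absolute multiple of $\sqrt N$ of $\sqrt n$ (Vershynin, 2018, Theorem 4.6.1). This gives (i) for small $c_0$.

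Fix a family as in (ii) and a column $j$. The $16\ell$ events $(a^\top A)_j\ne0$ are independent, and each has probability at least $1/2$. By Hoeffding, the column fails with probability at most $e^{-2\ell}\le n^{-2}$. The columns are independent, so $33\ell^2$ or more fail with probability at most $n^{-33\ell^2}$. There are at most $(2N+1)^{32\ell^2}\le n^{32\ell^2}$ families, and a union bound finishes the proof. ∎

For an amplitude $\theta\in[\ell^2n^{-1/2},n^{-1/3}]$, set
$$\omega^2=\frac\beta{4n\theta},\qquad F(x)=\sum_{k=1}^N\cos\big(\omega(Ax)_k\big),\qquad P_\theta(dx)\propto e^{-|x|^2/2+\theta F(x)}dx .$$
By (i), $|\nabla F|\le2n\omega$ and $\|\nabla^2F\|\le4n\omega^2=\beta/\theta$. Thus $P_\theta\in\mathcal P_n$. Note also that $\omega\le n^{-1/4}$.

The entries of $A$ are signs, so $\partial_j^2F=-\omega^2F$. Consequently, if $H=F$, or $H=\langle w,\nabla F\rangle$ for a fixed vector $w$, then
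$$H(y+\Delta e_j)=H(y)\cos(\omega\Delta)+\partial_jH(y)\,\frac{\sin(\omega\Delta)}\omega .\tag{3}$$

Put $b=\theta N/8$, $h=\ell\omega\sqrt n$ and $v_0=\ell^3/\omega^2$. Then $b\ge\sqrt n$ and $\sqrt n\le v_0\lesssim n\theta$. Define
$$G=\{x:\ \|x\|_\infty\le\ell,\ \ F(x)\ge2b,\ \ \|\nabla F(x)\|_\infty\le h\}.$$

**Lemma B.2.** $P_\theta(G)=1-o(1)$.

*Proof.* The distribution $P_\theta$ is symmetric and strongly log-concave, so the first condition fails with probability at most $2ne^{-\ell^2/4}$.

Let $\Phi=\omega AX\bmod2\pi$. If $X$ is standard Gaussian, (i) shows that $\omega AX$ is distributed as $N(0,uI)$ plus an independent vector, where $u=n\omega^2/4\ge\beta n^{1/3}/16$. A wrapped $N(0,u)$ variable has density $1+2\sum_{k\ge1}e^{-k^2u/2}\cos k\phi$ relative to the uniform law. So $\Phi$ has density $1+o(1)$ relative to the uniform law, uniformly on the torus.

Under $P_\theta$, the law of $\Phi$ therefore has density $1+o(1)$ relative to independent phases with densities proportional to $e^{\theta\cos\phi}$. Such phases have $\mathbb E\sin\Phi_k=0$ and $\mathbb E\cos\Phi_k=\theta/2+O(\theta^2)\ge3\theta/8$. Since $\partial_jF=-\omega\sum_kA_{kj}\sin\Phi_k$, Hoeffding bounds the two remaining failure probabilities by $e^{-\theta^2N/128}$ and $2ne^{-\ell^2/2}$. Both tend to zero. ∎

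### B.2 Independent noise erases the ripples

**Lemma B.3.** *Let $Y$ have independent coordinates in $[-\ell,\ell]$, and let $v=\sum_j\operatorname{Var}Y_j$. If $v\ge v_0$, then $\Pr(F(Y)\ge b)\le n^{-3}$.*

*Proof.* Call a short vector $a$ *resonant* if
$$\sum_{j:\,(a^\top A)_j\ne0}\operatorname{Var}Y_j<v/8 .$$
Suppose that $16\ell$ resonant vectors had disjoint supports. Summing over them, and using (ii) and $\operatorname{Var}Y_j\le\ell^2$, gives $2\ell v>4\ell(v-33\ell^4)$. This contradicts $v\ge\sqrt n$. A maximal family of resonant vectors with disjoint supports therefore covers a set $B$ of at most $32\ell^2$ rows. No short vector supported outside $B$ is resonant.

Take such a vector $a$, and put $u_j=\omega(a^\top A)_j$. For an independent copy $Y'$ we have $|u_j(Y_j-Y_j')|\le4\ell^2\omega\le1$. Since $\cos x\le1-x^2/4$ on $[-1,1]$,
$$|\mathbb Ee^{iu_jY_j}|^2=\mathbb E\cos\big(u_j(Y_j-Y_j')\big)\le1-\tfrac12u_j^2\operatorname{Var}Y_j .$$
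Every nonzero $u_j$ has $|u_j|\ge\omega$. Multiplying over $j$ gives
$$|\mathbb Ee^{i\omega a^\top AY}|\le e^{-\omega^2v/32}\le e^{-\ell^3/32}.$$

Let $F_0$ be $F$ with the rows in $B$ omitted. Expand $F_0^{2\ell}$ as $4^{-\ell}$ times a sum of at most $(2N)^{2\ell}$ exponentials $e^{i\omega a^\top AY}$. Each $a$ is either zero, or short and supported outside $B$. If $a=0$, the $2\ell$ signed rows cancel in pairs, which happens in at most $(2\ell)^\ell(2N)^\ell$ terms. Thus
$$\mathbb EF_0(Y)^{2\ell}\le(\ell N)^\ell+N^{2\ell}e^{-\ell^3/32}\le2(\ell N)^\ell .$$
Finally, $b-32\ell^2\ge e^2\sqrt{\ell N}$. Markov's inequality gives $\Pr(F(Y)\ge b)\le2e^{-4\ell}\le n^{-3}$. ∎

### B.3 From decoder variance to cost

We view a function on $\mathbb R^n$ as a function of $x_M$ by fixing $x_{\rm obs}$. Then $D(f)$ is a function of $(M,x_{\rm obs})$.

**Lemma B.4.** *Let the VAE be $\delta$-accurate for $P_\theta$. Let $(M,J)$ be independent of the data, with $J\in M$. Let $f_j$ be bounded functions with $f_j(x)=x_j$ on $G$. Suppose that*
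$$\mathbb E\big[D(f_J)\mathbf 1\{X\in G\}\big]\le\gamma\qquad\text{for }X\sim p .$$
*Then, for $X\sim P_\theta$, we have $\tau(M,X_{\rm obs})\ge1/(2\gamma\ell^4)$ with probability at least $1-\delta-o(1)$.*

*Proof.* Couple $X\sim P_\theta$ and $X'\sim p$, independently of $(M,J)$, so that $\Pr(X\ne X')\le\delta$. Let $\bar f(x_{\rm obs})=\mathbb E_\pi f_J$. Each of the following events fails with probability at most $1/\ell$.

1. $|X_J-\bar f(X_{\rm obs})|>1/\ell$. Indeed, given all other coordinates, $X_J$ has a negative log-density with second derivative at most $3/2$. Expanding at its mode bounds the density by $\sqrt{3/(4\pi)}<1/2$.
2. $|f_J(X')-\bar f(X'_{\rm obs})|^2\le\ell\operatorname{Var}_\pi f_J$, by Chebyshev's inequality given $(M,J,X'_{\rm obs})$.
3. $D(f_J)\mathbf 1\{X'\in G\}\le\ell\gamma$ at $X'_{\rm obs}$, by Markov's inequality.

If all three hold and $X=X'\in G$, then $\operatorname{Var}_\pi f_J\ge\ell^{-3}$ and $D(f_J)\le\ell\gamma$. Now apply Lemmas B.2 and A.1. ∎

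In the next two proofs $(X,Z)\sim p$, and $Y$ is $X$ with every coordinate clipped to $[-\ell,\ell]$. The coordinates of $Y$ are independent given $Z$. Put $v(z)=\sum_j\operatorname{Var}(Y_j\mid Z=z)$.

*Proof of Theorem 1.* Take $P=P_\theta$ with $\theta=\ell^2n^{-1/2}$, so that $v_0\lesssim\sqrt n$. Let $f_j$ be the clipped $j$th coordinate. Let $G_j$ be the projection of $G$ that forgets coordinate $j$.

If $X_{-j}\in G_j$, then $Y$ differs from a point of $G$ only in coordinate $j$, and by at most $2\ell$. By (3),
$$F(Y)\ge2b\cos(2\ell\omega)-2\ell h\ge b .$$
For the mask $\{j\}$ we have $D(f_j)=\mathbb E[\operatorname{Var}(Y_j\mid Z)\mid X_{-j}]$. Therefore
$$\begin{aligned}\sum_j\mathbb E\big[D(f_j)\mathbf 1\{X\in G\}\big]&\le\sum_j\mathbb E\big[\operatorname{Var}(Y_j\mid Z)\mathbf 1\{X_{-j}\in G_j\}\big]\\&\le\mathbb E\big[v(Z)\mathbf 1\{F(Y)\ge b\}\big]\\&\le v_0+n\ell^2\cdot n^{-3}.\end{aligned}$$
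The last step applies Lemma B.3 given $Z$. Lemma B.4 with $\gamma=(v_0+1)/n$ completes the proof. ∎

*Proof of Theorem 2(b).* Use the same distribution and the same $f_j$. Let $s_j$ be the decoder variances and put $\kappa=(1-\delta)/2$. By Lemma B.2, some $z$ has $p(G\mid z)\ge\kappa$. Lemma B.3 then gives $v(z)<v_0$.

Given this $z$, two independent draws of $X_j$ both lie in $[-\ell,\ell]$ with probability at least $\kappa^2$. They differ by less than $\kappa^2\sqrt{s_j}/2$ with probability at most $\kappa^2/2$. Hence $\operatorname{Var}(Y_j\mid z)\ge\kappa^6s_j/16$, and so $\sum_js_j\lesssim\sqrt n$.

Clipping is 1-Lipschitz, so $D(f_j)\le s_j$. Apply Lemma B.4 with $J$ uniform on $M$ and $\gamma\lesssim\sqrt n/|M|$. ∎

### B.4 The ripples can only be removed slowly

For a general mask we need a cutoff that equals one on $G$, vanishes where the ripples are absent, and varies little under every low-noise product measure. A function of $F$ alone does not give such a bound directly, because the noise could be concentrated on coordinates where $|\partial_jF|$ is large. We therefore also cut off large gradients. Let
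$$\chi(u)=\min\{1,(u-1)_+\},\qquad U(y)=\operatorname{dist}\big(\nabla F(y),[-h,h]^n\big),$$
$$\psi=\min\big\{\chi(F/b),\ (1-U/\sqrt n)_+\big\}.$$
Then $\psi=1$ on $G$, and $\psi=0$ unless $F>b$ and $U<\sqrt n$.

**Lemma B.5.** *If $Y$ has independent coordinates in $[-\ell,\ell]$ and $\sum_j\operatorname{Var}Y_j\le v_0$, then $\operatorname{Var}\psi(Y)\lesssim1/(n\theta^2)$.*

*Proof.* Write $Y^j=Y+\Delta_je_j$. Then $|\Delta_j|\le2\ell$ and $\mathbb E\sum_j\Delta_j^2\le2v_0\lesssim\omega^{-2}$. The Efron–Stein term $(\psi(Y)-\psi(Y^j))_+$ vanishes unless $U(Y)<\sqrt n$. Hence $\operatorname{Var}\psi(Y)\le\Sigma_1+\Sigma_2/n$, where
$$\Sigma_1=\sum_j\mathbb E\Big[\mathbf 1\{U(Y)<\sqrt n\}\big(\chi(F(Y)/b)-\chi(F(Y^j)/b)\big)^2\Big],$$
$$\Sigma_2=\sum_j\mathbb E\big(U(Y)-U(Y^j)\big)^2 .$$

*The first sum.* For $\lambda\in[1/2,1]$ we have $|\chi(u)-\chi(\lambda u)|\le4(1-\lambda)$, since the two values agree unless $0\le u\le4$. Apply this with $\lambda=\cos(\omega\Delta_j)$. By (3), the difference in $\Sigma_1$ has absolute value at most
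$$2\omega^2\Delta_j^2+|\partial_jF(Y)||\Delta_j|/b .$$
Moreover, $(\partial_jF)^2\le2h^2+2(|\partial_jF|-h)_+^2$ and $\sum_j(|\partial_jF|-h)_+^2=U^2$. It follows that
$$\Sigma_1\lesssim\omega^2+\frac{h^2\omega^{-2}+n}{b^2}\lesssim\frac1{n\theta^2}.$$

*The second sum.* By exchangeability, $\Sigma_2=2\sum_j\mathbb E(U(Y)-U(Y^j))_+^2$. Distance to a cube is convex and 1-Lipschitz. Let $w$ be its least-norm subgradient at $\nabla F(Y)$, so that $|w|\le1$. Holding $w$ fixed, put $H=\langle w,\nabla F\rangle$. Convexity and (3) give
$$U(Y)-U(Y^j)\le H(Y)-H(Y^j)\le\tfrac12|H(Y)|\omega^2\Delta_j^2+|\partial_jH(Y)||\Delta_j| .$$
The vector $w$ is the same for all $j$, and $|H|\le2n\omega$ and $|\nabla H|\le4n\omega^2$. Squaring and summing yields $\Sigma_2\lesssim n^2\omega^4\lesssim\theta^{-2}$. ∎

*Proof of Theorem 2(a).* Take $P=P_\theta$ with $\theta=n^{-1/3}$. Let $f_j(x)=\psi(y)y_j$, where $y$ is the clipped vector. Condition on $(Z,X_{\rm obs})$ under the model. The coordinates of $Y$ are then independent, and the observed ones are constant. Let $v$ be their total conditional variance.

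If $v\ge v_0$, Lemma B.3 gives $\operatorname{Var}f_j\le\ell^2n^{-3}$. If $v<v_0$, we use $|\psi y_j-\psi'y_j'|\le\ell|\psi-\psi'|+|y_j-y_j'|$ to get
$$\operatorname{Var}f_j\le2\ell^2\operatorname{Var}\psi+2\operatorname{Var}Y_j .$$
Average over $Z$ and over $j\in M$, and use Lemma B.5:
$$\frac1{|M|}\sum_{j\in M}D(f_j)\lesssim\frac1{n\theta^2}+\frac{n\theta}{|M|}\lesssim\frac{n^{2/3}}{|M|}.$$
Lemma B.4 with $J$ uniform on $M$ completes the proof. ∎

## C AC-MWG proof

We find a statistic that is large at the current state and almost never large at a proposed state.

*Proof of Theorem 3.* Replacing $X\sim P$ by $X\sim p$ changes the probability in question by at most $\delta$. We may then take $(X,Z)\sim p$ and $z^0=Z$. We draw the history independently of $(Z,X_M)$ given $(M,X_{\rm obs})$.

Let $\tilde X^1,\dots,\tilde X^T$ be the complete vectors obtained by uniform selection from the initial history. Until its first acceptance, the algorithm uses these vectors and stays at $Z$.

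Put $d=n/2$ and $\varepsilon=e^{-c^2d/2048}$. Let $\sigma_j(x)=\operatorname{sign}(x_j)$ and $\bar\sigma_j(z)=\mathbb E_p[\sigma_j(X)\mid Z=z]$. Set $\zeta_i=1$ if pair $i$ is fully observed, $\zeta_i=-1$ if it is fully missing, and $\zeta_i=0$ otherwise. Define
$$\Gamma(x,z)=\sum_{i=1}^d\zeta_i\,\sigma_{2i}(x)\,\bar\sigma_{2i-1}(z),\qquad\Gamma_t'=\sum_{i=1}^d\zeta_i\,\sigma_{2i}(\tilde X^t)\,\sigma_{2i-1}(X).$$

*Step 1: $\Gamma'_t$ is large.* Suppose first that $X\sim P$, with the same conditional law for the history. The product of the two signs in a pair has mean $c$. The fully observed pairs thus contribute a sum of $d$ independent terms in $[-1,1]$, with total mean $cd/4$. Given $(M,X_{\rm obs},\tilde X^t)$, the fully missing pairs contribute independent centred terms in $[-1,1]$.

Apply Hoeffding with deviation $cd/16$ to each part. This gives $\min_t\Gamma_t'\ge cd/8$ except with probability $2T\varepsilon$. For $X\sim p$, the exceptional probability is at most $\delta+2T\varepsilon$.

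*Step 2: $\Gamma(\tilde X^t,Z)$ is large.* Under the model,
$$\Gamma(\tilde X^t,Z)-\Gamma_t'=\sum_i\zeta_i\,\sigma_{2i}(\tilde X^t)\big(\bar\sigma_{2i-1}(Z)-\sigma_{2i-1}(X)\big).$$
Here we use that the decoder factorises. The terms with $\zeta_i=1$ are independent and centred given $M$, $Z$ and the even coordinates of $X$. The terms with $\zeta_i=-1$ are independent and centred given $(M,Z,X_{\rm obs},\tilde X^t)$. Each part is below $-cd/32$ with probability at most $\varepsilon$. Hence $\min_t\Gamma(\tilde X^t,Z)\ge cd/16$ except with probability $\delta+4T\varepsilon$.

*Step 3: such states are rarely left.* By (1), the total acceptance probability from $z$ given $\tilde x$ satisfies
$$\alpha(z,\tilde x)\le\frac{q(z\mid\tilde x)}{p(z\mid x_{\rm obs})}.$$
Given $(M,\tilde X^t)$, the state $Z$ has density $p(z\mid X_{\rm obs})$. With $Z'\sim q(\cdot\mid\tilde X^t)$, it follows that
$$\mathbb E\big[\alpha(Z,\tilde X^t)\mathbf 1\{\Gamma(\tilde X^t,Z)\ge cd/16\}\big]\le\Pr\big(\Gamma(\tilde X^t,Z')\ge cd/16\big).$$
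For every value of $M$, the vector $\tilde X^t$ has law $p(x)$. Since $q$ is mask-blind, $(\tilde X^t,Z')$ is independent of $M$. The $\zeta_i$ are independent and centred, so Hoeffding bounds the last probability by $\varepsilon$.

Summing over $t$ and adding the earlier errors gives $2\delta+5T\varepsilon$. ∎

## D Proofs for the constructions

For bounded $f$, let $Q_sf(u)=\mathbb Ef(u+\sqrt s\,\xi)$. Bessel's inequality for the Hermite polynomials of degrees one and two gives
$$s|\nabla Q_sf(u)|^2+\tfrac{s^2}2\|\nabla^2Q_sf(u)\|_F^2\le\operatorname{Var}f(u+\sqrt s\,\xi).\tag{4}$$

*Proof of Theorem 4.* We have $\Delta e^{-V}=-(LV)e^{-V}$. The Bochner identity extends to $\varphi=V$ by a smooth cutoff, since $V$ and its first two derivatives grow at most polynomially and $P$ has Gaussian tails. Also $\mathbb E_P|\nabla V|^2=\mathbb E_P\Delta V\le3n/2$. Therefore
$$\|\Delta e^{-V}\|_1^2\le\mathbb E_P(LV)^2\le9n/2 .$$
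By the heat equation, the total variation error is at most $\frac s4\|\Delta e^{-V}\|_1\le s\sqrt n=\delta$.

Given $x_{\rm obs}$, the negative log-density of $Z$ has Hessian at least $I/2$. By strong log-concavity and (4), $\operatorname{Var}_\pi Q_sf(Z_M)\le2D(f)/s$. The law of total variance gives $r\le1+2/s$, and Lemma A.1 applies. ∎

For the linear VAE of Section 4.1, the law of $Z$ given $x_{\rm obs}$ is Gaussian with covariance at most $I$. The decoder mean is $\sqrt{2\rho}$-Lipschitz and the decoder variance is $1-\rho$. The same argument gives $r\le1+2\rho/(1-\rho)$, and hence the stated bound.

*Proof of Theorem 5.* Fix $x_{\rm obs}$. Under $\pi$, the level $S$ keeps its prior law and is independent of $W$. The law of $W$ is
$$\mu(dw)\propto\exp\big(-V(w)-|w_{\rm obs}-x_{\rm obs}|^2/(2\eta)\big)\,dw .$$
For $s\in(0,1]$ let $T_s(w)=w_M-\frac s2\nabla_MV(w)$. This map is 1-Lipschitz, because $0\preceq I-\frac s2\nabla^2V\preceq I$. For bounded $f$ put
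$$\varphi_s=(Q_sf)\circ T_s,\qquad g_s=(\nabla Q_sf)\circ T_s,\qquad B_s=(\nabla^2Q_sf)\circ T_s,$$
$$D_s=\int\operatorname{Var}f\big(T_s(w)+\sqrt s\,\xi\big)\,\mu(dw).$$
Then $D(f)=\mathbb ED_S$. By (4), $\int|g_s|^2d\mu\le D_s/s$ and $\int\|B_s\|_F^2d\mu\le2D_s/s^2$.

*Step 1: the change between levels.* We have
$$\partial_s\varphi_s=\tfrac12\operatorname{tr}B_s-\tfrac12\langle\nabla_MV,g_s\rangle,\qquad\operatorname{div}_Mg_s=\operatorname{tr}B_s-\tfrac s2\operatorname{tr}(B_s\nabla_{MM}^2V).$$
Let $k$ be smooth and bounded, with bounded gradient. Integrating by parts in $w_M$ cancels the terms in $\operatorname{tr}B_s$ and gives
$$\int k\,\partial_s\varphi_s\,d\mu+\frac12\int\langle\nabla_Mk,g_s\rangle\,d\mu=\frac s4\int k\operatorname{tr}(B_s\nabla^2_{MM}V)\,d\mu .$$
Since $\|\nabla_{MM}^2V\|_F\le\frac32\sqrt m$, Cauchy–Schwarz yields
$$\Big|\int k\,\partial_s\varphi_s\,d\mu+\frac12\int\langle\nabla_Mk,g_s\rangle\,d\mu\Big|\le\|k\|_{L^2(\mu)}\sqrt{mD_s}.\tag{5}$$
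The integration by parts, and differentiation under the integral below, are justified because $Q_sf$ has bounded derivatives locally uniformly in $s>0$, and $\nabla V$ grows at most linearly.

*Step 2: accuracy.* Take $k=1$ and a continuous $f$ with values in $[0,1]$, so that $D_s\le1/4$. Integrating (5) from $0$ to $s_0$ gives
$$\Big|\int\varphi_{s_0}\,d\mu-\int f(w_M)\,d\mu\Big|\le\frac{s_0\sqrt m}2=\frac\delta4 .$$
This holds for every $x_{\rm obs}$. So the law of $X$ given $S=s_0$ is within $\delta/4$ of the law of $(X_{\rm obs},W_M)$ in total variation. For small $\eta$, the latter is within $\delta/4$ of $P$, by continuity of translation in $L^1$. The other levels have total probability $\delta/2$, so the VAE is $\delta$-accurate.

*Step 3: mixing.* Let $f$ be bounded, and subtract a constant so that $\int\varphi_{s_1}d\mu=0$. Put
$$u(s)=\|\varphi_s\|_{L^2(\mu)},\qquad\bar u=\max_{s_0\le s\le s_1}u(s),\qquad R=\int_{s_0}^{s_1}D_s\,ds .$$
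Strong log-concavity of $\mu$ gives $u(s_1)^2\le2D_{s_1}/s_1$.

Now take $k=\varphi_s$ in (5). Since $|\nabla_M\varphi_s|\le|g_s|$,
$$-\frac d{ds}u(s)^2\le\frac{D_s}s+2\bar u\sqrt{mD_s}\qquad(s_0\le s\le s_1).$$
Integrating down from $s_1$ and using Cauchy–Schwarz gives
$$\bar u^2\le\frac{2D_{s_1}}{s_1}+\frac R{s_0}+2\bar u\sqrt{ms_1R}.$$
The last term is at most $\bar u^2/2+2ms_1R$. The law of $S$ gives $D_{s_1}\le4D(f)/\delta$ and $R\le4s_1D(f)/\delta$. Hence
$$\bar u^2\le\frac4\delta\Big(\frac4{s_1}+\frac{2s_1}{s_0}+4ms_1^2\Big)D(f)\le\frac{48\,m^{1/3}}{\delta^2}D(f).$$
Finally,
$$\operatorname{Var}_\pi f\le\mathbb E_\pi f^2=D(f)+\mathbb E\,u(S)^2\le D(f)+\bar u^2 .$$
Thus $r\le1+48m^{1/3}/\delta^2$, and Lemma A.1 gives $\tau\le97m^{1/3}/\delta^2$. ∎
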